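\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[colorlinks=true,linkcolor=violet,citecolor=violet]{hyperref}

\newtcolorbox{resbox}{colback=white,colframe=blue!45!white,boxrule=1pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SpectRe}{SpectRe}
\DeclareMathOperator{\RePHINE}{RePHINE}
\DeclareMathOperator{\Bott}{Bott}
\DeclareMathOperator{\gap}{gap}

\title{Graph Persistence by Comparisons:\\ A Short Proof that SpectRe is Locally Stable}
\author{Claude}
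\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams of graphs become more expressive when their points carry extra data. RePHINE attaches color information, and SpectRe, due to Ji, Souza and Garg, also attaches Laplacian spectra. The known proof that SpectRe is locally stable rests on interpolation between filtrations and on inductions over death times. In this paper, we prove the same inequality in one paragraph, on an explicit neighborhood. The algorithm only compares values, so it runs identically on filtrations that are ordered alike. We also examine two further claims of Ji et al.: that the vertex functions may be left unrestricted, and that RePHINE is globally stable. As stated, both fail on a path with three vertices. We determine exactly the pairs of vertex functions for which they hold, and prove them there without interpolation.
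\end{abstract}

\section{Introduction}

Persistent homology (PH) gives graph learning models access to components and cycles, which message passing can miss. Its diagrams can be enriched further. RePHINE \cite{immonen} labels each death of a component with two numbers, $\alpha$ and $\gamma$, read from the vertex that dies. SpectRe \cite{ji} adds the Laplacian spectrum of the component in which the event takes place.

Ordinary diagrams are stable under perturbations of the filtration \cite{ceh}, and one would like the enriched ones to be stable too. The main stability theorem of Ji, Souza and Garg \cite[Theorem 4.5]{ji} says that if $f=(f_v,f_e)$ is a pair of injective filtration functions, then
\begin{equation}\label{eq:main}
d_B^{\operatorname{Spec}R}\bigl(\SpectRe(G,f),\SpectRe(G,g)\bigr)\le 3\|f_e-g_e\|_\infty+\|f_v-g_v\|_\infty
\end{equation}
for all $g$ near $f$. Their proof, the only one we know of, builds on their analysis of RePHINE, which adapts the method of Skraba and Turner \cite{st}. It joins $f$ to $g$ by line segments and cuts these where values cross. Two inductions over death times then produce a common vertex--edge pairing on each piece, and the resulting estimates are summed.

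Our proof of \eqref{eq:main} has none of these steps. A nearby $g$ is an increasing relabeling of the values of $f$. One run of the algorithm therefore computes both diagrams, and each tuple can be matched to its own relabeled copy.

Ji et al.\ make two further claims. The last sentence of their Theorem 4.5 drops the restriction on the vertex functions, and their Theorem 4.4 asserts the same bound for RePHINE for all $f$ and $g$. \textbf{These two claims are false as stated} (Example~\ref{ex:path}), so we prove corrected versions. For given $f_v$ and $g_v$, each claim holds if and only if $f_v$ and $g_v$ order the colors in the same way. Both hold for all $f_v,g_v$ if $\gamma$ is matched separately from the other entries. The arguments are again short, because death times and vertex labels are given by min--max formulas.

\begin{table}[t]
\centering
\caption{Summary of results. The first four are numbered like their counterparts in \cite{ji}.}
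\label{tab:overview}
\smallskip
\begin{tabular}{ll}
\toprule
\textbf{Min--Max Description of the Diagrams (Section~\ref{sec:minmax})}\\
\quad SpectRe is well defined and invariant & Theorem~\ref{thm:invariant}\\
\quad SpectRe is strictly more expressive than RePHINE and LS & Theorem~\ref{thm:express}\\
\midrule
\textbf{Stability (Section~\ref{sec:stability})}\\
\quad RePHINE is stable if the order of the colors is kept & Theorem~\ref{thm:rephine}\\
\quad SpectRe is locally stable (\textbf{main theorem}) & Theorem~\ref{thm:main}\\
\quad The condition on the colors is necessary & Theorem~\ref{thm:necessary}\\
\quad It can be dropped if $\gamma$ is matched separately & Proposition~\ref{prop:repair}\\
\bottomrule
\end{tabular}
\end{table}

The ideas we use have precedents. Leygonie, Oudot and Tillmann \cite[Section 4.1]{lot} use reparametrization to show that filtrations with the same order have the same pairing in ordinary PH. Ji et al.\ themselves observe that the spectra do not change while the order is kept. We apply that observation to every entry at once. Describing the living vertex as the oldest of its component is the standard form of the elder rule \cite{curry,cai}. Minimax paths underlie the stability of single linkage clustering \cite{cm}, and birth times on their own are shown to be stable in \cite{sty}. Data attached to a diagram through the pairing is known to be unstable in other settings \cite{bbw,pegoraro,lr}. Our counterexample is an instance of this phenomenon, which we have not seen recorded for RePHINE.

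Table~\ref{tab:overview} lists the results. The proofs are in Appendix~\ref{app:proofs} and use none of the cited results.

\section{Preliminaries}\label{sec:setup}

Let $G=(V,E,c,X)$ be a finite simple graph with a coloring $c\colon V\to X$, where $X$ is a fixed finite set. Isomorphisms preserve colors. For a graph $H$, put $\beta_1(H)=|E(H)|-|V(H)|+\#\{\text{components of }H\}$. Adding an edge between two components leaves $\beta_1$ unchanged, and adding any other edge raises it by one.

\subsection{Persistence along an Edge Filtration}

We first describe the algorithm of \cite{immonen,ji} for arbitrary \textbf{weights} $w\colon E\to\R_{>0}$ and labels $\alpha,\gamma\colon V\to\R$. For $t\in[0,\infty]$, let $G_t$ consist of all vertices and the edges of weight at most $t$. The \textbf{key} of a vertex is
\[
\kappa(v)=(\alpha(v),-\gamma(v))\in\R^2,\qquad\text{with $\R^2$ ordered lexicographically.}
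\]
The rule in \cite{immonen,ji} kills the vertex with larger $\alpha$ or, in case of a tie, with smaller $\gamma$. This is the vertex with the larger key.

\begin{definition}[Runs]\label{def:run}
A \textbf{run} starts with all vertices alive and no edges. It inserts the edges one at a time in order of nondecreasing weight.
\begin{itemize}[noitemsep,topsep=2pt]
\item If $e$ joins two components, each of them has one living vertex. The one with the larger key, say $v$, dies, and we set $d(v)=w(e)$.
\item Otherwise $e$ is a \textbf{cycle edge}, and we set $d(e)=w(e)$.
\end{itemize}
Ties between weights or between keys are broken arbitrarily. Vertices that survive have $d(v)=\infty$. For a vertex or cycle edge $x$, let $\rho(x)$ be the sorted list of nonzero Laplacian eigenvalues of the component of $G_{d(x)}$ containing $x$. The \textbf{output} consists of two multisets:
\[
D^0=\{\!\{(0,d(v),\alpha(v),\gamma(v),\rho(v)):v\in V\}\!\},\qquad
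D^1=\{\!\{(1,d(e),0,0,\rho(e)):e\text{ a cycle edge}\}\!\}.
\]
\end{definition}

\subsection{RePHINE and SpectRe}

A pair of \textbf{filtration functions} $f=(f_v,f_e)$ consists of a real function $f_v$ on $X$ and a positive function $f_e$ on unordered pairs of (possibly equal) colors. It determines
\[
w_f(uv)=f_e(c(u),c(v)),\qquad \alpha_f(v)=f_v(c(v)),\qquad \gamma_f(v)=\min_{e\ni v}w_f(e).
\]
As in \cite{franco}, we set $\gamma_f(v)=0$ if $v$ is isolated. Any other constant would do, since our matchings pair an isolated vertex with itself.

\begin{definition}[\cite{immonen,ji}]
$\SpectRe(G,f)$ is the output of a run for $(w_f,\alpha_f,\gamma_f)$. Deleting $\rho$ from every tuple gives $\RePHINE(G,f)$. Deleting $\alpha$ and $\gamma$ instead gives the \textbf{Laplacian spectrum (LS) diagram}.
\end{definition}

\section{Min--Max Description of the Diagrams}\label{sec:minmax}

We now express the output of a run in closed form. The main theorem uses this section only for the fact that the diagram is well defined.

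\subsection{Three Formulas}

Let $\prec$ be a total order on $V$ along which the keys are nondecreasing. A run \textbf{follows} $\prec$ if, at every merge, the later of the two living vertices dies. Such a run exists for every admissible insertion order of the edges.

\begin{lemma}\label{lem:minmax}
The following hold in every run.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item An edge joining components $A$ and $B$ kills a vertex with key $\max(\min_A\kappa,\min_B\kappa)$. The survivor of a component $C$ of $G$ has key $\min_C\kappa$.
\item If the run follows $\prec$, then $d(v)=\min_P\max_{e\in P}w(e)$, where $P$ ranges over the paths in $G$ from $v$ to a vertex $u\prec v$, and $\min\emptyset=\infty$.
\item The $k$-th cycle edge has weight $\min_H\max_{e\in H}w(e)$, where $H$ ranges over the spanning subgraphs of $G$ with $\beta_1(H)\ge k$.
\end{enumerate}
\end{lemma}

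\subsection{Invariance and Expressive Power}

Formula (a) does not involve the choices between tied vertices, and formula (b) does not involve the choices between tied edges. This gives the next result.

\begin{resbox}
\begin{theorem}\label{thm:invariant}
For any $(w,\alpha,\gamma)$, all runs have the same output. In particular, $\SpectRe(G,f)$ is well defined and depends only on $f$ and the isomorphism class of $G$.
\end{theorem}
\end{resbox}

A descriptor \textbf{separates} two graphs if their diagrams differ for some $f$. It is \textbf{strictly more expressive} than another if it separates a strictly larger set of pairs. We include the expressivity theorem of \cite{ji} for completeness. Its proof was already short, and we keep the original examples.

\begin{resbox}
\begin{theorem}\label{thm:express}
Each of RePHINE and LS separates a pair of graphs that the other does not, and SpectRe is strictly more expressive than either.
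\end{theorem}
\end{resbox}

\section{Stability of RePHINE and SpectRe}\label{sec:stability}

Fix a graph $G$ and two pairs of filtration functions $f$ and $g$. Throughout, we write
\[
\eps=\|f_v-g_v\|_\infty,\qquad \delta=\|f_e-g_e\|_\infty .
\]

\begin{notation}
The \textbf{cost} of matching $(b,d,\alpha,\gamma,\rho)$ with $(b,d',\alpha',\gamma',\rho')$ is
\[
|d-d'|+|\alpha-\alpha'|+|\gamma-\gamma'|+\|\rho-\rho'\|_1 .
\]
Here $|\infty-\infty|=0$, the lists are padded with zeros at the end, and deleted entries contribute nothing. For multisets $A,B$ of equal size, $\Bott(A,B)$ is the minimum over bijections $A\to B$ of the largest cost of a matched pair. It is $0$ if both are empty.
\end{notation}

\begin{definition}[{\cite[Definitions 4.2 and 4.3]{ji}}]\label{def:distance}
The \textbf{bottleneck distance} between diagrams $D_f$ and $D_g$ of $G$ is $\Bott(D_f^0,D_g^0)+\Bott(D_f^1,D_g^1)$. It is denoted $d_B^R$ for RePHINE and $d_B^{\operatorname{Spec}R}$ for SpectRe.
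\end{definition}

\begin{definition}[{cf.\ \cite[Definition 4.2]{lot}}]
Real functions $h,h'$ on a finite set are \textbf{ordering equivalent}, written $h\sim h'$, if $h(x)<h(y)\Leftrightarrow h'(x)<h'(y)$ for all $x,y$. Equivalently, $h'=\varphi\circ h$ for a strictly increasing function $\varphi$ on the values of $h$. We write $\gap(h)$ for the least positive difference between values of $h$, or $\infty$ if $h$ is constant.
\end{definition}

For RePHINE, the edge functions need no restriction.

\begin{resbox}
\begin{theorem}\label{thm:rephine}
If $f_v\sim g_v$, then for all $f_e$ and $g_e$,
\[
d_B^R\bigl(\RePHINE(G,f),\RePHINE(G,g)\bigr)\le 3\delta+\eps .
\]
\end{theorem}
\end{resbox}

The spectra can jump when edge weights cross \cite[Example 4.6]{ji}, so SpectRe needs a condition on the edges as well. The following is the main theorem. Its proof is independent of Theorem~\ref{thm:rephine}.

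\begin{resbox}
\begin{theorem}[Local stability of SpectRe]\label{thm:main}
If $f_v\sim g_v$ and $f_e\sim g_e$, then
\[
d_B^{\operatorname{Spec}R}\bigl(\SpectRe(G,f),\SpectRe(G,g)\bigr)\le 3\delta+\eps .
\]
In particular, if $f_v$ and $f_e$ are injective, this holds for every $g$ with $\eps<\frac12\gap(f_v)$ and $\delta<\frac12\gap(f_e)$.
\end{theorem}
\end{resbox}

The neighborhood does not depend on $G$, and the constants in both theorems are optimal. Indeed, take a one-colored triangle and $g=(f_v+\eps,f_e+\delta)$. Matching vertex tuples with finite $d$ costs $2\delta+\eps$, and matching the cycle tuples costs $\delta$.

Ji et al.\ state both bounds without the condition $f_v\sim g_v$. It cannot be omitted.

\begin{example}\label{ex:path}
Let $G$ be a path with three vertices, colored red, red, blue. Let $f_e=g_e$ be injective, with value $1$ on red--red and $2$ on red--blue. For $0<\eps<1$, let $f_v$ be $0$ on red and $\eps$ on blue, and let $g_v$ be the reverse. A red vertex survives under $f$, and the blue vertex survives under $g$:
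\begin{align*}
\RePHINE(G,f)^0&=\{\!\{(0,1,0,1),\ (0,2,\eps,2),\ (0,\infty,0,\mathbf{1})\}\!\},\\
\RePHINE(G,g)^0&=\{\!\{(0,1,\eps,1),\ (0,2,\eps,1),\ (0,\infty,0,\mathbf{2})\}\!\}.
\end{align*}
A matching of finite cost pairs the two survivors, so $d_B^{\operatorname{Spec}R}\ge d_B^R\ge1$. Theorem 4.4 of \cite{ji} and the last sentence of its Theorem 4.5 would bound these distances by $\eps$.
\end{example}

The error lies in the interpolation of vertex functions \cite[Proposition A.5]{ji}. That argument needs the same vertex to die throughout a closed interval of parameters. At an endpoint where two $\alpha$-values meet, however, the decision passes to $\gamma$, which may force the other vertex to die. The same path rules out every change in the order of the colors, including the breaking of a tie.

\begin{resbox}
\begin{theorem}\label{thm:necessary}
Suppose $f_v\not\sim g_v$. For every $M>0$ there are a colored path with three vertices and an injective $f_e=g_e$ for which $d_B^{\operatorname{Spec}R}\ge d_B^R\ge M$.
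\end{theorem}
\end{resbox}

Taking $M>\eps$ shows that $f_v\sim g_v$ is the weakest condition on the pair $(f_v,g_v)$ under which Theorem~\ref{thm:rephine} or Theorem~\ref{thm:main} is true. The only obstruction is the way $\gamma$ is attached to the other entries.

\begin{proposition}\label{prop:repair}
In Definition~\ref{def:distance}, replace $\Bott(D_f^0,D_g^0)$ by the sum of two bottleneck terms, one for the tuples with $\gamma$ deleted and one for the multisets of $\gamma$-values. For the resulting pseudometrics, Theorems~\ref{thm:rephine} and~\ref{thm:main} hold with no condition on $f_v$ and $g_v$.
\end{proposition}

\section{Conclusion}

SpectRe is locally stable because the run that computes it is locally constant. Min--max formulas replace interpolation for RePHINE, and a three-vertex path marks the limit of both results. We have not revisited the comparison with persistent Laplacians or the instability estimate in \cite[Proposition 3.4 and Theorem 4.7]{ji}. The proof of the latter uses unrestricted stability in the vertex function, so it is affected by Example~\ref{ex:path}.

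\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:minmax}}

\begin{proof}[Proof of Lemma~\ref{lem:minmax}]
The living vertex of a component has the least key in that component, since this is true at the start and each merge preserves it. This gives (a).

If the run follows $\prec$, the living vertex is likewise the first in its component. So for finite $t$, we have $d(v)\le t$ exactly when $G_t$ contains a path from $v$ to an earlier vertex. This gives (b).

Finally, $G_t$ contains exactly $\beta_1(G_t)$ cycle edges. So the $k$-th has weight at most $t$ exactly when $\beta_1(G_t)\ge k$, that is, when $G_t$ contains a spanning subgraph $H$ with $\beta_1(H)\ge k$. This gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}]
The insertion order alone determines which components each edge joins. The vertex killed by $e$ has $d=w(e)$, lies in the component of $G_{w(e)}$ containing $e$, and has the key given by (a). Its tuple therefore does not depend on how ties between keys are broken. The same holds for the survivor of each component of $G$. We may thus assume that all runs follow one fixed order $\prec$. By (b), each $d(v)$, and hence $D^0$, is then independent of the insertion order.

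Let $C$ be a component of $G_t$, and obtain $C'$ from $C$ by deleting the edges of weight $t$. In every run, $C$ contains $\beta_1(C)-\beta_1(C')$ cycle edges of weight $t$, and their common tuple depends only on $t$ and $C$. So $D^1$ is independent of the run as well. Lastly, an isomorphism carries a run to a run with the same output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:express}]
RePHINE and LS are projections of SpectRe, so it suffices to prove the first assertion. Let $T$ be a tree with four vertices whose edges all have weight $a$. It has no cycle edges, its death times are $a,a,a,\infty$, and every vertex has $\gamma=a$ and $\rho$ equal to the nonzero spectrum of $T$.

Hence the one-colored star and path have the same RePHINE diagram for every $f$. Their spectra differ, because the trace of the squared Laplacian, $\sum_v(\deg(v)^2+\deg(v))$, is $18$ for the star and $16$ for the path. So LS separates them.

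The star with a red center and blue leaves has the same LS diagram, for every $f$, as the star with these colors exchanged. Their multisets of $\alpha$-values differ when $f_v(\text{red})\ne f_v(\text{blue})$. So RePHINE separates them.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stability}}

We begin with the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $g_e=\varphi\circ f_e$ and $g_v=\psi\circ f_v$ with $\varphi,\psi$ strictly increasing, and put $\varphi(0)=0$ and $\varphi(\infty)=\infty$. Then $\varphi$ moves each point by at most $\delta$, and $\psi$ by at most $\eps$. Since increasing maps commute with minima,
\[
w_g=\varphi\circ w_f,\qquad \alpha_g=\psi\circ\alpha_f,\qquad \gamma_g=\varphi\circ\gamma_f .
\]
Every comparison of weights or of keys thus has the same outcome for $f$ and $g$, so a run for $f$ is also a run for $g$. In this run $d_g=\varphi\circ d_f$. Moreover $\rho_g=\rho_f$, because $w_g(e)\le\varphi(t)$ if and only if $w_f(e)\le t$. Match the two tuples of each vertex and of each cycle edge:
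\[
(0,d,\alpha,\gamma,\rho)\mapsto(0,\varphi(d),\psi(\alpha),\varphi(\gamma),\rho),\qquad
(1,d,0,0,\rho)\mapsto(1,\varphi(d),0,0,\rho).
\]
The costs are at most $2\delta+\eps$ and $\delta$ respectively, which proves the bound. For the last assertion, a perturbation of size less than $\frac12\gap(h)$ preserves every strict inequality between values of $h$. If $h$ is injective, the perturbed function is therefore ordering equivalent to $h$.
\end{proof}

The remaining upper bounds use one elementary fact. Let $F$ be an expression built from $\min$ and $\max$, with inputs in $\R$ or in the lexicographic plane $\R^2$. Then $F$ is monotone, and adding a constant to all inputs adds it to the output. Hence
\begin{equation}\label{eq:lip}
x_i-\eta\le y_i\le x_i+\eta\ \text{ for all }i
\quad\Longrightarrow\quad F(x)-\eta\le F(y)\le F(x)+\eta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rephine}]
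In dimension $1$, match the $k$-th cycle edge for $f$ with the $k$-th for $g$. By Lemma~\ref{lem:minmax}(c) and \eqref{eq:lip}, this costs at most $\delta$. In dimension $0$, we compose two matchings, one for each arrow in
\[
(w_f,\alpha_f,\gamma_f)\longrightarrow(w_g,\alpha_g,\gamma_f)\longrightarrow(w_g,\alpha_g,\gamma_g).
\]
Theorem~\ref{thm:invariant} lets us choose the runs separately for each arrow.

For the first arrow, $f_v\sim g_v$ implies that keys compare in the same way on both sides. Take runs that follow a common order $\prec$, and match each vertex with itself. Then $\gamma$ is unchanged, $\alpha$ moves by at most $\eps$, and $d$ moves by at most $\delta$ by Lemma~\ref{lem:minmax}(b) and \eqref{eq:lip}.

For the second arrow, take runs with a common insertion order. Match the vertices killed by the same edge, and the survivors of the same component. Then $d$ is unchanged. By \eqref{eq:lip}, we have $|\gamma_f-\gamma_g|\le\delta$ at every vertex. So Lemma~\ref{lem:minmax}(a) and \eqref{eq:lip}, now with $\eta=(0,\delta)$, show that matched keys $k,k'$ satisfy
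\[
k-(0,\delta)\le k'\le k+(0,\delta).
\]
In the lexicographic order, this says that $\alpha$ is unchanged and $\gamma$ moves by at most $\delta$. The composite matching costs at most $2\delta+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
After exchanging $f$ and $g$ if necessary, there are colors $r,b$ with $f_v(r)<f_v(b)$ and $g_v(r)\ge g_v(b)$. Color the path $r,r,b$, and choose an injective $f_e=g_e$ with $f_e(r,r)=1$ and $f_e(r,b)=1+M$. The vertices of color $r$ have $\gamma=1$, and the third vertex has $\gamma=1+M$.

Under $f$, the survivor has color $r$. Under $g$, the vertex of color $b$ has the strictly least key, whether or not the $\alpha$-values tie, so it survives. A matching of finite cost must pair the two survivors, whose $\gamma$-values differ by $M$. Thus $d_B^R\ge M$, and including $\rho$ can only increase costs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
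First pass from $(f_v,f_e)$ to $(f_v,g_e)$ using the matchings above, with equal vertex functions. They fix $\alpha$, fix $\rho$ in the case of SpectRe, and move each $d$ and $\gamma$ by at most $\delta$.

Now pass to $(g_v,g_e)$. This changes neither $D^1$ nor the multiset of $\gamma$-values. Fix an insertion order, and match the vertices killed by the same edge and the survivors of the same component. Matched tuples have equal $d$ and $\rho$. Taking first coordinates in Lemma~\ref{lem:minmax}(a), their $\alpha$-entries are $\max(\min_A\alpha,\min_B\alpha)$ or $\min_C\alpha$, so they differ by at most $\eps$ by \eqref{eq:lip}.

After composing, the terms for the tuples without $\gamma$, for the $\gamma$-values, and for $D^1$ are at most $\delta+\eps$, $\delta$, and $\delta$ respectively.
\end{proof}

\end{document}
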